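# Structured Bayesian Networks: From Routes to Circuits by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Bayesian networks (SBNs) can model distributions over the routes of a map. When the map is split recursively into pairs of regions, Shen, Goyanka, Darwiche and Choi showed that the joint distribution has a Probabilistic Sentential Decision Diagram (PSDD) of polynomial size. Their proof classifies the paths inside a region, and works out how each class is assembled from smaller paths. In this paper, we give a simpler proof of the same bound. We take the nodes of the PSDD to be the conditional distributions of a region given the rest of the map. There are few of them, and the law of total probability expresses each one in terms of those of the two sub-regions. This identity replaces the rules for assembling paths, and it also supplies the parameters.

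## 1 Introduction

Structured Bayesian networks (SBNs) were introduced by (Shen, Choi, and Darwiche 2018) as models of distributions over combinatorial objects. A main application is to routes, where the network follows a hierarchy of regions on a map (Choi, Shen, and Darwiche 2017). Exact inference is efficient once the network is represented by a single small Probabilistic Sentential Decision Diagram (PSDD) (Kisa et al. 2014), called its *joint PSDD*.

For binary hierarchies, (Shen et al. 2019, Theorem 1) bounded the size of the joint PSDD by $O(t \cdot n^2 \cdot (m+k))$, with parameters that we recall in Section 3. Theirs is the only earlier proof that we know of. It introduces four families of nodes, according to how a path meets a region. It then gives four rules, up to symmetry, for building such paths out of paths in the sub-regions.

In this paper, we prove the same bound by defining each node to be a conditional distribution of the model. No paths need to be assembled, and the circuit is correct by the law of total probability.

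We retain from (Shen et al. 2019) the observation that a route can cross the boundary of a region in only quadratically many ways. The viewpoint that we add to it also has a history. PSDD nodes were interpreted as conditional distributions by (Kisa et al. 2014). Sharing sub-problems that have the same context underlies recursive conditioning (Darwiche 2001) and AND/OR search (Dechter and Mateescu 2007). For Boolean functions, (Bova and Szeider 2017) and (Capelli et al. 2026) bound the size of structured circuits by counting subfunctions. Our contribution is the short argument that this viewpoint yields for routes. It invokes no result from these papers.

We proceed as follows. Section 2 reviews SBNs, PSDDs and hierarchical maps. Section 3 states the theorem and compares the two proofs, and Section 4 concludes. The complete proof is in the Appendix.

## 2 Structured Bayesian Networks

An SBN arranges disjoint sets of Boolean variables, called *clusters*, in a DAG. Its distribution is the product of the conditional distributions of each cluster given its parents. The conditional distributions of one cluster are stored as PSDDs over a common vtree.

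Throughout, we identify an instantiation with the set of variables that it makes true. We write $\delta_x$ for the point mass at $x$, and $p \otimes s$ for the product of two distributions over disjoint variables.

### Probabilistic Sentential Decision Diagrams

A *vtree* is a full binary tree whose leaves are the variables. A PSDD for a single leaf is any distribution over its variable. A PSDD for a vtree $(v,w)$, with left subtree $v$ and right subtree $w$, is a *decision node*

$$\sum_i \alpha_i \; p_i \otimes s_i .$$

Here the *primes* $p_i$ are PSDDs for $v$ with pairwise disjoint supports, the *subs* $s_i$ are PSDDs for $w$, and the weights $\alpha_i$ are positive and sum to one. Each term is an *element*. The *size* of a PSDD is its total number of elements, with shared nodes counted once.[^1] For example, a point mass over $j$ variables has size $j-1$ on any vtree, and no PSDD over $j$ variables is smaller.

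[^1]: The primes of a node can be made exhaustive by adding an element with a false sub and weight zero. As in (Shen et al. 2019), such elements are omitted and are not counted.

### Binary Hierarchical Maps

A map is an undirected graph, with one Boolean variable per edge. A *binary hierarchical map*, or *binary hmap*, is a full binary tree whose nodes are sets of vertices, called *regions*. The root contains all vertices, and each internal region is partitioned by its two children.

For a region $c$, let $E_c$ be the edges with both endpoints in $c$. Let $\partial c$ be its *external* edges, those with exactly one endpoint in $c$. The cluster $X_c$ of a leaf region is $E_c$. The cluster $X_c$ of an internal region consists of the edges between its children $l$ and $r$.[^2] In the latter case,

$$E_c = X_c \sqcup E_l \sqcup E_r \qquad\text{and}\qquad X_c \subseteq \partial l .$$

A *route* is a simple path with at least one edge. It is *hierarchically simple* if it never returns to a region that it has left.

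[^2]: The clusters of an SBN are nonempty, as each carries a vtree. An empty cluster can be padded with one variable that is always false.

## 3 Tractability by Counting Views

Let $R$ be the random set of edges drawn from the joint distribution $Pr$. Our proof is based on the following notion.

**Definition 1 (View)** *Let $c$ be a region, and let $y$ be a value that $R \setminus E_c$ takes with positive probability. The view $P_c[y]$ is the distribution of $R \cap E_c$ given $R \setminus E_c = y$.*

The SBN of a binary hmap makes two modeling assumptions (Shen et al. 2019, Section 4). The first is that routes are hierarchically simple, so the vertices of a route that lie in a region form one stretch of the route. At most two edges of a path leave a stretch, and at most one joins two disjoint stretches. This gives the form in which we use the assumption.

**(S)** $R$ contains at most two external edges of each region, and at most one edge from the cluster of each internal region.

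The second assumption is that the inside of a region is independent of the outside, given its external edges.[^3]

**(I)** For each region $c$, the view $P_c[y]$ depends on $y$ only through $y \cap \partial c$.

The circuit in the appendix of (Shen et al. 2019) departs from (I) in one respect. It allows a route to lie wholly in either half of the map. Learning that no outside edge is used then reveals that the route is inside. That circuit has a separate node at $c$ for $y = \emptyset$, while for any other $y$ the node is selected by $y \cap \partial c$. To cover these distributions too, we allow the following alternative to (I).

**(I′)** $R$ is always a route, and (I) holds when restricted to nonempty $y$.

Finally, the cluster of a leaf region has no children in the SBN. Hence, the views of a leaf region are the distributions that the SBN already stores as PSDDs. We can now state the theorem of (Shen et al. 2019), with its assumptions spelled out.

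**Theorem 1** *Suppose a binary hmap has $t$ regions, each with at most $k$ edges in its cluster and at most $n$ external edges, where $n \ge 1$. Let $Pr$ satisfy (S), and either (I) or (I′). Suppose the views of each leaf region are given by PSDDs of size at most $m$, over a common vtree for that region. Then $Pr$ has a joint PSDD of size $O(t \cdot n^2 \cdot (m+k))$.*

We prove the theorem in the Appendix. Like the original proof, ours exhibits the PSDD. It uses the vtree selected by the compilation algorithm of (Shen et al. 2019).

The two proofs arrive at essentially the same circuit, but they differ in what has to be verified. In the original, a node stands for a set of paths. For each of the four rules, one must check that joining the listed sub-paths produces every path in the set, produces it once, and produces nothing else. One must then add the variables of the crossing edges, and choose weights that reproduce $Pr$. These last two steps are left implicit there.

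In our proof, all of this is done by Equation (1) of the Appendix. The equation holds for every distribution, its primes are the crossing variables, and its weights are conditional probabilities. It remains only to check that its subs factor into views of the children, and we do not need to list which views occur. Under (I), the proof has no cases. Under (I′), one conditioning event per region is treated separately.

## 4 Conclusion

We gave a short proof that SBNs of binary hierarchical maps have joint PSDDs of size $O(t \cdot n^2 \cdot (m+k))$. A region has $O(n^2)$ views, and conditioning on its cluster expresses each of them with $O(k)$ elements over the views of its children.

## A Proof of Theorem 1

For a leaf region $c$, let $v_c$ be its given vtree. For an internal region $c$ with children $l$ and $r$, let $v_c = (u_c,(v_l,v_r))$, where $u_c$ is any vtree over $X_c$. Working from the leaves up, we build one PSDD for $v_c$ per distinct view of $c$. This suffices, since the only view of the root is $Pr$.

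**Counting views.** For nonempty $y$, the view $P_c[y]$ is determined by $y \cap \partial c$, which has at most two edges by (S). Allowing one more view for $y = \emptyset$, each region has at most $N = \binom{n}{2} + n + 2$ views.

**Conditioning.** Fix a view $P_c[y]$ of an internal region, and let $A = R \cap E_l$ and $B = R \cap E_r$. Conditioning on the value $x$ of $R \cap X_c$ gives

$$P_c[y] \;=\; \sum_x \alpha_x \; \delta_x \otimes Q_x . \tag{1}$$

Here $\alpha_x$ is the probability of $x$ given $y$, the sum is over those $x$ with $\alpha_x > 0$, and $Q_x$ is the distribution of $(A,B)$ given that the rest of $R$ is $z = y \cup x$. The primes $\delta_x$ have disjoint supports, and by (S) there are at most $k+1$ of them. So (1) is a decision node for $v_c$, once we express each $Q_x$ as a decision node for $(v_l,v_r)$.

If we condition $Q_x$ on $B = b$, then $A$ has the distribution $P_l[z \cup b]$. No edge of $b$ is external to $l$. So if (I) holds, or if $z \neq \emptyset$, this view is the same for all $b$. Hence $A$ is independent of $B$, and its distribution is a view of $l$. By symmetry, the distribution of $B$ is a view of $r$. Thus $Q_x$ is a single element, whose prime and sub have already been built.

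Otherwise, (I′) holds and $z = \emptyset$. Then $A \cup B$ is a route, and $l$ and $r$ share no vertex, so exactly one of $A$ and $B$ is empty. With $\beta = Q_x(B = \emptyset)$, and omitting a term of weight zero,

$$Q_x \;=\; \beta \; P_l[\emptyset] \otimes \delta_\emptyset \;+\; (1-\beta)\; \delta_\emptyset \otimes P_r[\emptyset].$$

The primes have disjoint supports, because $A$ is nonempty in the first term and empty in the second. Each $\delta_\emptyset$ has already been built, as the view of one child given a route inside the other.

**Size.** A leaf region contributes at most $Nm$ elements. An internal region has at most $N(k+1)$ elements in its nodes (1), and the sub of each adds at most two more. Its primes are shared among its views. With $j = |X_c|$, they are at most $j+1$ point masses of size $j-1$. Since $X_c \subseteq \partial l$, their total size is less than $j^2 \le nk$. Summing over the regions, the joint PSDD has size at most

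$$t \cdot \big( Nm + 3N(k+1) + nk \big) \;=\; O\big(t \cdot n^2 \cdot (m+k)\big). \qquad \blacksquare$$
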